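\documentclass[11pt,abstract=true]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{A counting proof of stability for a queueing-inventory system with two priority classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider the Markovian queueing-inventory system of Otten and Daduna, which has two priority classes, a base stock policy, lost sales and a threshold rule for admitting customers of low priority. They showed with a Lyapunov function that the system is ergodic when the sum of the arrival rates is less than the service rate. We prove this in a few lines, without a Lyapunov function and without case distinctions. The proof counts events: starting from empty queues and full stock, there are never more replenishments than departures, nor more departures than admissions. Counting separately for each stock level gives a necessary and sufficient condition for ergodicity of this system.
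\end{abstract}

\noindent\emph{MSC 2020 Subject Classification:} 60K25; 60J27; 90B05; 90B22

\noindent\emph{Keywords:} queueing-inventory system, priority classes, ergodicity, occupation times

\section{Introduction}

This note concerns a single server which consumes one item from an inventory for each customer it serves. Customers of two priority classes arrive in Poisson streams with rates $\lambda_1$ and $\lambda_2$, and all service times are exponential with rate $\mu$. Every consumed item is reordered. During a stockout the server stops and arrivals are lost, and while the stock is low a customer of low priority is admitted only with probability $p$. Both queues are unbounded.

The main theorem of Otten and Daduna \cite[Theorem 2]{OD22} states that this system is ergodic if $\lambda_1+\lambda_2<\mu$. Our aim is a simpler proof, for the same model and all values of its parameters. We divide time into idle time, busy time and stockout time. Departures cannot outnumber admissions, so for $\lambda_1+\lambda_2<\mu$ the mean busy time is at most a constant multiple of the mean idle time. Replenishments cannot outnumber departures, so the mean stockout time is at most a constant multiple of the mean busy time. Hence the finitely many idle states receive a positive fraction of all time, which happens only in an ergodic system.

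Section~\ref{sec:literature} places this argument among earlier work, and Section~\ref{sec:model} recalls the model. The proof is given in Section~\ref{sec:ergodicity}. Section~\ref{sec:averages} is not needed for it; there we refine the count to obtain the exact stability region. Section~\ref{sec:conclusion} concludes.

\section{Related literature and own contributions}\label{sec:literature}

\textit{Work on the present model.}
Otten and Daduna \cite{OD22} apply the Foster--Lyapunov criterion to the total queue length plus a suitably weighted number of outstanding orders. They compute the drift of this function in twelve cases. (We refer throughout to the arXiv version; the model is also treated in \cite[Chapter 11]{Ott18}.) For $p=1$ they prove that $\lambda_1+\lambda_2<\mu$ is necessary too. They expect this to fail for general $p$ and leave the question open, as does the survey \cite{SAM23}. We know of no later, simpler proof of their main theorem. The two proofs are compared in Remark~\ref{rem:comparison}.

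\textit{Queues in a random environment.}
For $p=1$, merging the two classes gives a single-class system with a product form stationary distribution, see Otten, Krenzler, Daduna and Kruse \cite{OKDK23}. In their framework the arrival rate is the same in all environment states in which the server can work, which excludes $p<1$. Leskel\"a \cite{Les06} studies a tandem queue whose admission rate depends on the length of the second queue. Our system has the same feedback, with the supplier as second queue, and in addition blocks the first server. His stability conditions average the admission rate with geometric weights, as our Theorem~\ref{thm:exact} does. He proves them with Lyapunov functions and a comparison with a saturated system.

\textit{Stability from a balance of input and output.}
It is a known technique to prove positive recurrence by showing that the idle time cannot be negligible. It is the first step in the regenerative stability analysis of Morozov and coauthors, see e.g.\ \cite[proof of Theorem 1]{MRNP21} for a priority system without inventory. Comparing the numbers of up- and downcrossings of a level is equally classical, see El-Taha and Stidham \cite{ES99}. We claim no novelty for either idea.

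\medskip
\noindent\textbf{The contribution of this note} is to show that one chain of inequalities, \eqref{eq:chain} below, controls the queues and the stockouts together and proves the theorem of Otten and Daduna. No result of \cite{OD22} and no drift criterion is used.

As a supplement we answer their question on sharpness (Theorem~\ref{thm:exact}). We have not found this criterion stated for the model, although it is also within reach of matrix-analytic theory. The total queue length and the stock level form a quasi-birth-death process, and the criterion is the mean drift condition of Neuts \cite[Chapter 3]{Neu81} for that process. That route leaves the work to Neuts' theorem; our proof does not rely on it.

\medskip
\noindent\textbf{Notations and conventions:}
\begin{itemize}
\item $\mathbb{N}_0:=\{0,1,2,\ldots\}$, and $1_{\{\cdot\}}$ denotes an indicator.
\item $f(t)=o(t)$ means that $f(t)/t\to0$ as $t\to\infty$.
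\item A Markov process is called ergodic if it is irreducible and positive recurrent. It then has a unique stationary distribution $\pi$, which is strictly positive, solves the global balance equations and is the limiting distribution \cite[Sections 3.5 and 3.6]{Nor97}.
\end{itemize}

\section{Description of the model}\label{sec:model}

The model is that of \cite[Section 3]{OD22}. Its parameters are the arrival rates $\lambda_1,\lambda_2>0$, the service rate $\mu>0$, the replenishment rate $\nu>0$, the admission probability $p\in[0,1]$, and integers $0<s<b$, the threshold and the base stock level. Class $1$ has preemptive priority over class $2$.

Let $X_1(t)$ and $X_2(t)$ count the customers of the two classes who are present at time $t$, and let $Y(t)$ be the stock on hand. Then $Z=((X_1(t),X_2(t),Y(t)):t\ge0)$ is the Markov process on $E=\mathbb{N}_0^2\times\{0,\ldots,b\}$ whose only transitions are
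\begin{align*}
q((n_1,n_2,k);(n_1+1,n_2,k)) &= \lambda_1\cdot 1_{\{k>0\}},\\
q((n_1,n_2,k);(n_1,n_2+1,k)) &= p\lambda_2\cdot 1_{\{0<k\le s\}}+\lambda_2\cdot 1_{\{k>s\}},\\
q((n_1,n_2,k);(n_1-1,n_2,k-1)) &= \mu\cdot 1_{\{n_1>0,\ k>0\}},\\
q((n_1,n_2,k);(n_1,n_2-1,k-1)) &= \mu\cdot 1_{\{n_1=0,\ n_2>0,\ k>0\}},\\
q((n_1,n_2,k);(n_1,n_2,k+1)) &= \nu\cdot 1_{\{k<b\}}.
\end{align*}
We call the jumps in the first two lines \emph{admissions}, those in the next two \emph{departures}, and those in the last line \emph{replenishments}. We write
\[
\lambda:=\lambda_1+\lambda_2,\qquad N:=X_1+X_2.
\]

The total jump rate is at most $\lambda+\mu+\nu$, so $Z$ does not explode. It is irreducible, also for $p=0$. Indeed, departures and replenishments lead from any state to $(0,0,b)$. From there, $n_1+b-k$ admissions of class $1$ and $n_2$ admissions of class $2$, followed by $b-k$ departures, lead to $(n_1,n_2,k)$.

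\section{Stability and long-run behaviour}\label{sec:stability}

We use two textbook facts about the mean time which a Markov process spends in a state.

\begin{prop}\label{prop:tools}
Let $X$ be an irreducible Markov process on a countable set, with transition rates $q(\cdot\,;\cdot)$, bounded total jump rates and a fixed initial state $z_0$. Put $m_t(z):=\int_0^tP(X(u)=z)\,du$.
\begin{enumerate}
\item[(a)] The mean number of jumps from $z$ to $\tilde z\ne z$ during $[0,t]$ is $q(z;\tilde z)\cdot m_t(z)$.
\item[(b)] As $t\to\infty$, $m_t(z)/t$ tends to $\pi(z)$ if $X$ is ergodic, and to $0$ otherwise.
\end{enumerate}
\end{prop}

Part (b) is the ergodic theorem for Markov chains \cite[Theorem 3.8.1]{Nor97}, after taking expectations by bounded convergence. Part (a), known as L\'evy's formula, expresses the meaning of a transition rate.\footnote{To verify it, let $X$ move according to the stochastic matrix $K=\mathrm{Id}+\mathbf{Q}/\kappa$ at the points of an independent Poisson process $\Pi$ of sufficiently large rate $\kappa$, where $\mathbf{Q}$ is the generator. The mean number of jumps is $\sum_{n\ge0}P(\Pi(t)>n)\,K^n(z_0,z)\,q(z;\tilde z)/\kappa$. Now insert $P(\Pi(t)>n)=\kappa\int_0^tP(\Pi(u)=n)\,du$.}

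\subsection{Ergodicity}\label{sec:ergodicity}

\begin{thm}[Otten and Daduna]\label{thm:main}
If $\lambda_1+\lambda_2<\mu$, then $Z$ is ergodic, for all $\nu>0$, $p\in[0,1]$ and $0<s<b$.
\end{thm}

\begin{proof}
Start $Z$ in $(0,0,b)$. Let $A(t)$, $D(t)$ and $R(t)$ be the mean numbers of admissions, departures and replenishments during $[0,t]$. Then $R(t)\le D(t)\le A(t)$, because the two differences are the means of $b-Y(t)\ge0$ and of $N(t)\ge0$.

At each moment the system is either \emph{idle} ($N=0$, $Y>0$), \emph{busy} ($N>0$, $Y>0$) or \emph{out of stock} ($Y=0$). Let $I(t)$, $B(t)$ and $S(t)$ be the mean times spent in these three conditions during $[0,t]$, so that $I(t)+B(t)+S(t)=t$. During a stockout, replenishments occur at rate $\nu$. Departures occur at rate $\mu$ exactly when the system is busy. Admissions occur at rate at most $\lambda$, and never during a stockout. Proposition~\ref{prop:tools}(a) therefore turns $R(t)\le D(t)\le A(t)$ into
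\begin{equation}\label{eq:chain}
\nu\cdot S(t)\ \le\ \mu\cdot B(t)\ \le\ \lambda\cdot\bigl(I(t)+B(t)\bigr).
\end{equation}

Suppose that $Z$ is not ergodic. There are only $b$ idle states, so $I(t)=o(t)$ by Proposition~\ref{prop:tools}(b). Since $\lambda<\mu$, the second inequality in \eqref{eq:chain} gives $B(t)=o(t)$, and then the first gives $S(t)=o(t)$. This contradicts $I(t)+B(t)+S(t)=t$.
\end{proof}

\begin{rem}\label{rem:comparison}
\textbf{(1)} The Lyapunov function of \cite{OD22} is $n_1+n_2+c\,(b-k)$ with $c=(\mu-\lambda)/(2\mu)$. Its mean at time $t$ is $(A(t)-D(t))+c\,(D(t)-R(t))$, so both proofs rest on the same two non-negative quantities. The Foster--Lyapunov criterion needs them combined into one function with negative drift at every state outside a finite set. Even if the cases in \cite{OD22} are merged by means of indicators, one must still choose the weight, bound the drift uniformly and invoke the criterion. Using the two quantities one after the other removes these three steps.

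\textbf{(2)} For $\lambda<\mu$, \eqref{eq:chain} gives $(1-\lambda/\mu)(I(t)+B(t))\le I(t)$ and $t\le(1+\lambda/\nu)(I(t)+B(t))$. Hence the contradiction can be replaced by the explicit bound
\[
\frac{I(t)}{t}\ \ge\ \Bigl(1-\frac{\lambda}{\mu}\Bigr)\cdot\frac{\nu}{\nu+\lambda},\qquad t>0.
\]

\textbf{(3)} The proof extends to class-dependent service rates $\mu_1,\mu_2>0$. Split the mean busy time as $B=B_1+B_2$ according to the class in service. Counting each class separately gives $\mu_jB_j\le\lambda_j(I+B)$ for $j=1,2$, and $R\le A$ gives $\nu S\le\lambda(I+B)$. As before, the system is ergodic if $\lambda_1/\mu_1+\lambda_2/\mu_2<1$.
\end{rem}

The proof of Theorem~\ref{thm:main} bounds the admission rate by $\lambda$. Its true value at stock level $k\ge1$ is
\[
a_k:=\begin{cases}\lambda_1+p\lambda_2, & 1\le k\le s,\\ \lambda_1+\lambda_2, & s<k\le b,\end{cases}
\]
and keeping this value leads to the exact condition.

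\begin{thm}\label{thm:exact}
Consider the system of Section~\ref{sec:model} with arbitrary parameters, and put $r:=\nu/\mu$. Then $Z$ is ergodic if and only if
\[
\Delta:=\sum_{k=1}^b(a_k-\mu)\,r^k<0,
\]
that is, if and only if
\begin{equation}\label{eq:exact}
\lambda_1+\lambda_2-(1-p)\,\lambda_2\cdot\frac{r+\dots+r^s}{r+\dots+r^b}<\mu.
\end{equation}
\end{thm}

For $p=1$, condition \eqref{eq:exact} reads $\lambda_1+\lambda_2<\mu$, and we recover \cite[Theorem 3]{OD22}. For every $p<1$ it also holds when $\lambda_1+\lambda_2=\mu$. The condition of Theorem~\ref{thm:main} is then not necessary, as Otten and Daduna expected. We prove Theorem~\ref{thm:exact} at the end of the next subsection.

\subsection{Properties of the long-run averages}\label{sec:averages}

In this subsection we assume neither $\lambda<\mu$ nor ergodicity. Start $Z$ in $(0,0,b)$ and let $T_k(t)$ be the mean time with $Y=k$ during $[0,t]$. By compactness there is a sequence $t_j\to\infty$ along which the limits
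\[
y_k:=\lim_{j\to\infty}\frac{T_k(t_j)}{t_j},\qquad
i_k:=\lim_{j\to\infty}\frac{m_{t_j}(0,0,k)}{t_j},\qquad k=0,\ldots,b,
\]
exist. Clearly $y_k\ge0$ and $y_0+\dots+y_b=1$. By Proposition~\ref{prop:tools}(b), all $i_k$ are positive if $Z$ is ergodic, and all vanish otherwise.

For an ergodic system the following relations are among the flow equations of \cite[Section 4.2]{OD22}. We need them in the non-ergodic case as well, and we prove both cases.

\begin{lem}\label{lem:flows}
The limits satisfy
\begin{align}
\nu\,y_{k-1}&=\mu\,(y_k-i_k),\qquad k=1,\ldots,b,\label{eq:stock}\\
\sum_{k=1}^b a_k\,y_k&\ge\mu\sum_{k=1}^b(y_k-i_k).\label{eq:customers}
\end{align}
If $Z$ is ergodic, then \eqref{eq:customers} holds with equality.
\end{lem}

\begin{proof}
The stock moves in steps of size one, so its jumps from $k$ to $k-1$ alternate with its jumps from $k-1$ to $k$. By Proposition~\ref{prop:tools}(a), the mean numbers of these jumps during $[0,t]$ are $\mu\,(T_k(t)-m_t(0,0,k))$ and $\nu\,T_{k-1}(t)$. They differ by at most one, which gives \eqref{eq:stock}. Likewise $A(t)\ge D(t)$ reads
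\[
\sum_{k=1}^ba_k\,T_k(t)\ge\mu\sum_{k=1}^b\bigl(T_k(t)-m_t(0,0,k)\bigr),
\]
which gives \eqref{eq:customers}.

If $Z$ is ergodic, the law of $Z(t)$ converges to $\pi$, so $y_k=\pi(Y=k)$ and $i_k=\pi(N=0,Y=k)$. Summing the global balance equations over the finite set $\{N\le n\}$ yields
\[
\sum_{k=1}^ba_k\,\pi(N=n,\,Y=k)=\mu\,\pi(N=n+1,\,Y>0).
\]
Summation over $n\in\mathbb{N}_0$ gives equality in \eqref{eq:customers}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $w_k:=y_k/r^k$. Then \eqref{eq:stock} and \eqref{eq:customers} become
\begin{equation}\label{eq:weights}
w_k=w_{k-1}+\frac{i_k}{r^k}\quad(1\le k\le b),\qquad
\sum_{k=1}^b(a_k-\mu)\,r^k\,w_k\ \ge\ -\mu\sum_{k=1}^b i_k.
\end{equation}

If $Z$ is not ergodic, all $i_k$ vanish. The $w_k$ are then equal to one constant, which is positive because the $y_k$ sum to one. So \eqref{eq:weights} gives $\Delta\ge0$.

If $Z$ is ergodic, all $i_k$ are positive. Hence $0<w_1<\dots<w_b$, and the inequality in \eqref{eq:weights} is an equality by Lemma~\ref{lem:flows}. We argue as for Chebyshev's sum inequality. Let $\ell$ be the least $k\in\{1,\ldots,b\}$ with $a_k\ge\mu$, or $\ell=b$ if there is none. Since $a_1\le\dots\le a_b$, we have $(a_k-\mu)(w_k-w_\ell)\ge0$ for $k=1,\ldots,b$. Therefore
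\[
w_\ell\cdot\Delta\ \le\ \sum_{k=1}^b(a_k-\mu)\,r^k\,w_k\ =\ -\mu\sum_{k=1}^bi_k\ <\ 0,
\]
and so $\Delta<0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Ergodicity of the two-class system under $\lambda_1+\lambda_2<\mu$ follows from the order in which its events occur: a replenishment needs an earlier departure, and a departure needs an earlier admission. The priority rule and the threshold play no part in this count. A finer count gives the exact stability region \eqref{eq:exact} for a common service rate. It shows that the condition $\lambda_1+\lambda_2<\mu$ is sharp precisely when $p=1$.

\end{document}
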